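# A POLYNOMIALLY FASTER LABELLING ALGORITHM FOR THE SHORTEST PATH PROBLEM WITH TIME WINDOWS IN DENSE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Desrochers and Soumis solve the shortest path problem with time windows (SPPTW) in $O(nD)$ time, where $n$ is the number of nodes and $D$ is the total width of the windows. Paths may repeat nodes, durations are positive and costs may have either sign.

This article lowers that bound to $\tilde O\big(nD/(D/n)^{\delta}\big)$ expected time when the data are integers of absolute value at most $n^C$. The constant $\delta>0$ depends only on $C$. The algorithm is randomized and always exact. On dense networks the gain is a power of $n$ whenever the mean window width is a power of $n$. The main tool is a fast (min,+) product in which every arc applies its own time shift.

## RÉSUMÉ

Nous résolvons exactement le problème du plus court chemin, non nécessairement élémentaire, avec fenêtres de temps en temps espéré $\tilde O\big(nD/(D/n)^{\delta}\big)$, au lieu de $O(nD)$. Ici $n$ est le nombre de nœuds et $D$ la largeur totale des fenêtres. Les données sont des entiers bornés par $n^C$, les durées sont strictement positives, et $\delta>0$ ne dépend que de $C$.

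&nbsp;

Column generation methods for vehicle routing price their routes by solving shortest path problems with time windows. The networks are often nearly complete, and the dual prices create circuits of negative cost. A labelling algorithm may then have to extend each of $D$ labels along each of $n$ arcs.

We show that the optimum can be found without performing most of these extensions. There are two obstacles. Arcs have different durations, so extending many labels at once is not an ordinary matrix product. Durations may also be as small as one, so a label can depend on the labels of the instant just before. Section 3 removes the first obstacle and Section 4 the second.

## 1. THE PROBLEM

Let $G=(N,A)$ be a directed network with $n$ nodes and $m$ arcs, without loops or parallel arcs, with a source $p$ and a sink $q$. Node $i$ has a window $[a_i,b_i]$, and $a_p=0$. Arc $(i,j)$ has a duration $d_{ij}\ge1$ and a cost $c_{ij}$.

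A path starts from $p$ at time 0. If it visits $i$ at time $t$ and takes arc $(i,j)$, it visits $j$ at time $\max(a_j,t+d_{ij})$, which must not exceed $b_j$. Nodes may be repeated. The SPPTW asks for a feasible path from $p$ to $q$ of least cost. Put
$$D=\sum_{i\in N}(b_i-a_i+1).$$

We use a random access machine with words of $O(\log n)$ bits. The notation $\tilde O$ omits powers of $\log n$.

**Main Theorem.** *For every $C\ge1$ there are a constant $\delta>0$ and a randomized algorithm with the following property. On every instance whose data are integers of absolute value at most $n^C$, it returns an optimal path, or correctly reports infeasibility, in expected time*
$$\tilde O\big(nD/(D/n)^{\delta}\big)=\tilde O\big(n^{1+\delta}D^{1-\delta}\big).$$

If every window is $[0,b]$, we obtain the shortest path problem with one additional constraint. Under the same assumptions it is solved in expected time $\tilde O(n^2b^{1-\delta})$.

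## 2. LITERATURE REVIEW

### 2.1 Labelling algorithms

Joksch [9] applied dynamic programming to the problem with one additional constraint, and Desrosiers, Pelletier and Soumis [7] treated time windows. Desrochers and Soumis [6] make labels permanent in chronological order, using the buckets of Denardo and Fox [5]. They obtain $O(D^2)$ with lists, $O(nD)$ with a table, and $O(md\log nd)$ with a heap, where $d$ is the largest window width. We know of no polynomial improvement on $O(nD)$ for dense networks with general durations.

Kociumaka and Polak [11] showed that such an improvement, even for unit durations, implies a truly subcubic algorithm for all-pairs shortest paths. Alman and Vassilevska Williams [2] have since found a truly subcubic algorithm. This removes the barrier but does not solve the SPPTW, since the reduction goes the other way.

The closest positive result that we know is [16]. It simulates an $n$-state nondeterministic automaton on a binary word of length $T$ in time $\tilde O(n^2T/\min(n,T)^{\varepsilon})$. That is a reachability problem in a time-expanded network, with unit durations and no costs.

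### 2.2 Methods used in this article

Lemma 1 is the reduction from inequalities to equations of [15]. Lemma 2 is the algorithm of [2]; we repeat its proof because we need a second range of parameters. Hashing modulo a prime is used as in [2], and random thresholds as in [4].

Lemma 3 adapts the polynomial approximation idea of Alman and Williams [3]. Lemma 4 combines a theorem of Dvir and Liu [8] with the expansion of Kronecker powers used by Alman [1]. Related bounds for sparse convolutions appear in [17].

In Section 4, the extraction of long chains is in the spirit of Kogan and Parter [12]. The buckets with two kinds of arcs resemble those of Meyer and Sanders [13]. The passage from approximate to exact distances is due to Klein and Subramanian [10] and Rozhoň et al. [14]; we prove the version that we need.

## 3. THE SIMULTANEOUS TREATMENT OF LABELS

All finite integers below have $O(\log n)$ bits.

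### 3.1 States and transitions

Replace $d_{ij}$ by $\max(d_{ij},a_j-b_i)$, and give each node a waiting loop of duration 1 and cost 0.

**Definition 1.** A *state* is a pair $(i,t)$ with $t$ an integer in $[a_i,b_i]$. Arc $(i,j)$ gives a *transition* $(i,t)\to(j,t+d_{ij})$ of cost $c_{ij}$ whenever both states exist.

By induction, a sequence of transitions from $(p,0)$ to $(j,t)$ gives a feasible path of the same cost that visits $j$ no later than $t$. Conversely, suppose a feasible path visits $i$ at time $t$ and then $j$ at time $t'$. With the modified duration we have $t\le t'-d_{ij}\le b_i$, so the step can be reproduced by waiting at $i$.

It is therefore enough to solve the following problem. Given an initial label $o(v)$ at every state, compute
$$f(v)=\min_u\,\{o(u)+\text{least cost of a sequence of transitions from }u\text{ to }v\}.\tag{1}$$
For the SPPTW, let $W=\max|c_{ij}|$, and take $o(p,0)=0$ and $o=2WD+1$ elsewhere. The instance is feasible exactly when $f(q,b_q)\le WD$, and $f(q,b_q)$ is then its optimal value.

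### 3.2 Comparisons and thin products

**Lemma 1.** *Let $0\le x,c,z<2^b$ be integers, and put $e_k=\lfloor (z+1)/2^k\rfloor-\lfloor x/2^k\rfloor-\lfloor c/2^k\rfloor$. Then $x+c<z$ if and only if $e_k\in\{2,3\}$ for some $0\le k\le b$.*

**Proof.** The inequality means $e_0\ge2$. We have $2e_{k+1}-2\le e_k\le2e_{k+1}+1$ and $e_b\le1$. Hence $e_k\ge2$ implies $e_0\ge2$. Conversely, the largest $k$ with $e_k\ge2$ has $e_k\le3$. □

After a translation, a family of inequalities $x(u)+c_{ij}<z(v)$ is thus the union of $O(\log n)$ families of equations
$$X(u)+Y_{ij}=Z(v).\tag{2}$$
We can also require a number attached to $u$ to equal a number attached to $v$, by adding large multiples of these numbers to $X(u)$ and $Z(v)$.

Let $P$ be a random prime in $[P_0,2P_0]$. A false equation (2) holds modulo $P$ with probability $\tilde O(1/P_0)$, because the difference of its sides has $O(\log n)$ prime factors.

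**Lemma 2** (after [2]). *Let $E$ be a set of positions in the product of an $R\times r$ and an $r\times R$ integer matrix, with $R\le n^{O(1)}$. For every $\eta>0$ there are $\gamma\in(0,1/2]$ and $\varepsilon>0$ such that the entries in $E$ can be computed in time*

*(a) $\tilde O(|E|R^{\eta}+R^{2-\gamma})$ if $r\le R^{1/80}$;*

*(b) $\tilde O(|E|r^{\eta}+R^2/r^3)$ if $r\le R^{\varepsilon}$.*

**Proof.** We start from Schönhage's identity. Take *outer* variables $x_a,y_b$ for $1\le a,b\le3$ and *inner* variables $u_{ab},v_{ab}$ for $1\le a,b\le2$. Set
$$u_{a3}=v_{3b}=0,\qquad u_{3b}=-u_{1b}-u_{2b},\qquad v_{a3}=-v_{a1}-v_{a2}.$$
The ten products $P_{ab}=(x_a+u_{ab})(y_b+v_{ab})$ and $P_0=-(\sum x_a)(\sum y_b)$ have sum $\sum_{a,b\le2}u_{ab}v_{ab}$.

Suppose that $r=4^\mu$, that $k=\Lambda\mu$ for a fixed integer $\Lambda\ge19$, and that $10^k\le\sqrt R$. Take the $k$-th tensor power of the identity. Its inputs are two arrays indexed by strings of $k$ variables. Its products $P_\tau$ are indexed by strings $\tau\in(\{0\}\cup\{1,2,3\}^2)^k$.

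For each set $J$ of $\mu$ positions, consider the strings whose inner variables are exactly at $J$. In the left array they hold a $3^{k-\mu}\times r$ matrix, and in the right array an $r\times3^{k-\mu}$ matrix. All other entries are zero.

Let $\tau$ have its zeros exactly at $J$, and sum $P_{\tau'}$ over the strings $\tau'$ that agree with $\tau$ outside $J$. By the identity, both factors of every surviving term are inner on $J$. They are therefore outer elsewhere. The sum is thus the entry specified by $\tau$ in the product of the two matrices of $J$.

Put $M=\binom k\mu9^{k-\mu}$ and $\kappa=\lfloor\binom k\mu^{1/2}\rfloor$. Cut the output into $O(R^2/M)$ square tiles of side $\kappa3^{k-\mu}$. Assign the $\kappa^2$ block products of a tile to distinct sets $J$, in the same way for all tiles. The left factors of the $P_\tau$ then depend only on the band of rows, and the right factors only on the band of columns. Computing them one position at a time costs $\tilde O(10^k)$ per band, and $\tilde O(R^{3/2})$ in all.

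Evaluate each required sum recursively, expanding one zero position at a time into its ten symbols, and store all partial sums. Each string reached costs $\tilde O(1)$. Fix $\theta\in(0,1/2)$ so small that $\sum_{e<\theta\mu}\binom\mu e9^e\le r^\eta$. The strings reached by changing fewer than $\theta\mu$ zeros then number at most $r^\eta$ per required entry. The others number, in each tile, at most
$$\sum_{e\ge\theta\mu}\binom{k}{\mu-e}9^{k-\mu+e}\le M\sum_{e\ge\theta\mu}\Big(\frac9{\Lambda-1}\Big)^e\le2M\Big(\frac9{\Lambda-1}\Big)^{\theta\mu}.$$
The total time is $\tilde O\big(|E|r^\eta+R^2(9/(\Lambda-1))^{\theta\mu}\big)$. This absorbs $R^{3/2}$, since $\Lambda^\mu\le\sqrt R$.

For (a), pad $r$ to the least power of 4 that is at least $R^{1/80}$, and take $\Lambda=19$ and $\gamma=\theta/160$. For (b), pad $r$ to a power of 4, choose $\Lambda$ with $(9/(\Lambda-1))^\theta\le1/64$, and take $\varepsilon=1/(4\Lambda)$. In both cases $10^k\le\sqrt R$ for large $R$. □

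### 3.3 Treatment over a short horizon

A network has *horizon* $T$ if all its states have times in $[0,T)$. We take $T$ to be a power of two.

**Definition 2.** Suppose every state $u$ has a colour and a value $x(u)$, possibly infinite. A *pass* computes, for every state $v$, the minimum of $x(u)+c_{ij}$ over the transitions $u\to v$ whose ends have the same colour. It also returns a minimizer.

**Theorem 1.** *For every $\eta>0$ there is $\varepsilon\in(0,1/5]$ such that the following hold when $T\le n^\varepsilon$.*

*(a) Give each state a tail colour, a head colour and values $x,z$. The transitions $u\to v$ with $x(u)+c_{ij}<z(v)$, for which the tail colour of $u$ equals the head colour of $v$, can be listed in expected time $\tilde O((n^2+s)T^\eta)$, where $s$ is their number.*

*(b) A pass takes expected time $\tilde O(n^2T^\eta)$.*

**Proof.** (a) Consider one family (2), including the colour condition, and a random prime $P\in[T,2T]$. The expected number of transitions satisfying (2) modulo $P$ is at most $s+\tilde O(n^2)$.

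For each dyadic interval $I\subseteq[0,T)$, form two 0–1 matrices with inner index $(t,\rho)\in I\times\mathbb Z_P$.

- Row $i$ of the first has a 1 when $X(i,t)\equiv\rho$.
- Column $(j,\sigma,y)\in N\times[0,T)\times\mathbb Z_P$ of the second has a 1 when $Z(j,t+\sigma)\equiv\rho+y$.

Missing states and infinite values give zeros. The product entry in row $i$ and column $(j,d_{ij},Y_{ij}\bmod P)$ counts the solutions modulo $P$ on arc $(i,j)$ that depart during $I$.

Request this entry for every arc at the interval $[0,T)$. Descend to the two halves of an interval for those arcs whose count is positive, and check the inequality at the leaves. The expected number of requests is $\tilde O(n^2+s)$.

Apply Lemma 2(b) with exponent $\eta/2$, $R=2nT^2$ and $r=2T^2$. The terms $R^2/r^3$ of the fewer than $2T$ intervals sum to $O(n^2)$. Building the matrices costs $O(nT^5)=O(n^2)$.

(b) Sample each node with probability $1/T$, and treat the transitions leaving sampled nodes directly. This costs $O(n^2)$ in expectation. Let $z(v)$ be the best value found for $v$, or a large number if there is none. The transitions entering $v$ come from distinct nodes, so the expected number that beat $z(v)$ is at most $T$. List them by (a); their expected total is at most $nT^2\le n^2$. □

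### 3.4 Treatment over a long horizon

The preceding proof uses a column for every possible duration, so it needs $T$ to be a small power of $n$. For longer horizons we pass to the Fourier domain, where a shift becomes multiplication by a character.

Let $Q$ be a power of two and $\Omega=Q^k=2^b\le n^{O(1)}$. For $s,\omega\in\mathbb Z_Q^k$, put $\chi_s(\omega)=\mathbf e(\langle s,\omega\rangle/Q)$, where $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$. The Fourier transform of $h$ is $\hat h=\sum_s h(s)\chi_s$. The next two lemmas count arithmetic operations. Precision is dealt with in the proof of Theorem 2.

**Lemma 3.** *For every $\varepsilon\in(0,1/2]$ there is $\varphi\in(0,\varepsilon]$, independent of $Q$ and $k$, with the following property. There are at most $\Omega^\varepsilon$ monomials $M_l$ in the bits of $\omega$ such that, for every $s$,*
$$\Big|\chi_s(\omega)-\sum_l\alpha_l(s)M_l(\omega)-r_s(\omega)\Big|\le\Omega^{-2}\qquad\text{for all }\omega,$$
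*where $r_s$ has at most $2\Omega^{1-\varphi}$ nonzero values. Given $s$, the coefficients $\alpha_l(s)$ and the function $r_s$ can be found in $\tilde O(\Omega^{1-\varphi})$ operations.*

**Proof.** Let $\omega_1,\dots,\omega_b$ be the bits of $\omega$. There are $\xi_c\in[0,1)$, depending on $s$, with $\langle s,\omega\rangle/Q\equiv\sum_c\omega_c\xi_c\pmod1$. Hence
$$\chi_s(\omega)=\mathbf e\big(\tfrac12\textstyle\sum_c\xi_c\big)\,\mathbf e(\zeta),\qquad\zeta=\sum_c(\omega_c-\tfrac12)\xi_c .$$
Choose $\mu\in(0,1/2)$ with binary entropy at most $\varepsilon$, and then $\kappa>0$ with $(2\pi e\kappa/\mu)^\mu\le1/4$.

Replace $\mathbf e(\zeta)$ by its Taylor terms of degree less than $a=\lceil\mu b\rceil$. Since $\omega_c^2=\omega_c$, the result involves only the multilinear monomials of degree less than $\mu b$. There are at most $\Omega^\varepsilon$ of these, and their coefficients are found in $\tilde O(\Omega^\varepsilon)$ operations. When $|\zeta|\le\kappa b$, the error is at most
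$$(2\pi\kappa b)^a/a!\le(2\pi e\kappa/\mu)^a\le\Omega^{-2}.$$

Put $\varphi=\min(\varepsilon,2\kappa^2)$. By Hoeffding's inequality, at most $2\Omega^{1-\varphi}$ points have $|\zeta|>\kappa b$. Let $r_s$ equal the error at these points and zero elsewhere. To list the points, split the bits into two halves, sort the partial sums of one half, and search among them for each partial sum of the other. This costs $\tilde O(\sqrt\Omega+\Omega^{1-\varphi})$. □

We use the following result of Dvir and Liu [8, Theorems 1.5 and 1.10]. *For every fixed $\beta>0$, as $Q\to\infty$, the matrix $F_Q=(\mathbf e(xy/Q))_{0\le x,y<Q}$ is the sum of a matrix of rank $o(Q)$ and a matrix with at most $Q^\beta$ nonzero entries in each row and column. The entries can be taken in a cyclotomic field.* We need this for only one constant value of $Q$.

**Lemma 4.** *Fix $\eta\in(0,1)$ and any sufficiently large $Q$. If a function on $\mathbb Z_Q^k$ has at most $s$ nonzero values, then any $s$ prescribed values of its Fourier transform, or of its inverse transform, can be computed in $\tilde O(s\Omega^\eta+\Omega/4^k)$ operations.*

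**Proof.** Put $\beta=\eta/3$. For large $Q$ we have $Q^\beta\ge2$ and $F_Q=UV+S$. Here $S$ is sparse as above, and the inner dimension $\rho$ of $UV$ satisfies $(\rho/Q)^\beta\le1/8$. Expand $F_Q^{\otimes k}$ into $2^k$ terms, according to the set $J$ of positions that use $UV$.

If $|J|<\beta k$, each column of the term has at most $\Omega^{2\beta}$ nonzero entries. Apply the term directly.

Otherwise choose $J_0\subseteq J$ with $|J_0|=\lceil\beta k\rceil$, and proceed in three steps.

1. Apply $V$ at the positions of $J_0$. This costs $\tilde O(s\Omega^\beta)$ and gives an array of size $\Omega(\rho/Q)^{|J_0|}\le\Omega/8^k$.
2. Apply the factors outside $J_0$ to this array one at a time, at cost $\tilde O(\Omega/8^k)$.
3. Apply $U$ at the positions of $J_0$ for the prescribed outputs only, at cost $\tilde O(s\Omega^\beta)$.

Summing over the $2^k\le\Omega^\beta$ terms gives the bound. The inverse transform differs only by a factor $1/\Omega$ and a change of sign in the index. □

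**Theorem 2.** *For every $C\ge1$ there is $\delta_1>0$ with the following property. Let $L\le n^C$. For $1\le i,j\le n$, let $\sigma_{ij}$ be an integer shift and $c_{ij}$ a cost. Let $x_i(s)$ be given for $0\le s<L$, and be infinite for other $s$. Costs and values are integers or $+\infty$. Then all the numbers*
$$\min_i\,\{x_i(t-\sigma_{ij})+c_{ij}\},\qquad1\le j\le n,\quad0\le t<L,\tag{3}$$
*can be computed exactly in expected time $\tilde O(n^2L^{1-\delta_1})$.*

**Proof.** We ignore infinite terms and pairs with $|\sigma_{ij}|\ge L$. We may assume that $L$ exceeds any given constant.

*Parameters.* Choose the constants in the following order.

1. Let $\varepsilon=1/(400C)$, take $\varphi$ from Lemma 3, and put $\eta=\varphi/100$.
2. Take $\gamma$ from Lemma 2(a).
3. Choose a power of two $B$ so large that Lemma 4 applies to $Q=2B$ and that $\delta_1:=1/(2\log_2B)$ is at most $\min(\varphi/100,\gamma/(5C))$.

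Put $g=\lceil L^{\varphi/10}\rceil$ and $P_0=\lceil gL^{\delta_1}\rceil$. Let $k$ be least with $B^k\ge8LP_0$. Then $B^k=\Theta(gL^{1+\delta_1})$, $2^k=(B^k)^{2\delta_1}$ and $\Omega=2^kB^k$. For large $L$ this gives
$$L^{2\delta_1}\le2^k\le L^{3\delta_1},\quad\Omega=O(gL^{1+4\delta_1}),\quad\Omega\le L^{1+\varphi/5},\quad\Omega/4^k=O(gL^{1-\delta_1}).\tag{4}$$
Put $R=\min(n,\Omega)$. Then $R\ge L^{1/C}$, $g\Omega^\varepsilon\le R^{1/80}$ and $g^3\le n$.

*Reduction to congruences.* Sample each index $i$ with probability $1/g$. Compute the minimum $z_j(t)$ in (3) over the sample, using a large number if there is no finite term. This costs $O(n^2L/g)$ in expectation. For each $(j,t)$, the expected number of indices that beat $z_j(t)$ is at most $g$.

By Lemma 1, these indices are the solutions of $O(\log n)$ families of equations
$$X_i(t-\sigma_{ij})+Y_{ij}=Z_j(t).\tag{5}$$
Fix one family and a random prime $P\in[P_0,2P_0]$. Divide the indices $i$ into $\lceil n/g\rceil$ batches of size at most $g$. Call $(I,j,t)$ *positive* if some $i$ in batch $I$ satisfies (5) modulo $P$.

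Scanning the batch of every positive triple finds all improvements. The expected cost of the scans is
$$g\cdot\big(nLg+\tilde O(n^2L/P_0)\big)=\tilde O(n^2L^{1-\delta_1}).$$
It remains to find the positive triples of one batch $I$ in time $\tilde O(ngL^{1-\delta_1})$.

*Encoding.* A bar denotes the residue in $[0,P)$. Put
$$A_i=\{2Ps+\overline{X_i(s)}:\ x_i(s)<\infty\},\qquad e_{ij}=2P(\sigma_{ij}+L)+\overline{Y_{ij}}.$$
The triple $(I,j,t)$ is positive exactly when some set $A_i+e_{ij}$, $i\in I$, contains one of the two integers
$$2P(t+L)+\overline{Z_j(t)},\qquad2P(t+L)+\overline{Z_j(t)}+P.$$

The elements of $A_i$, the numbers $e_{ij}$ and these targets all lie in $[0,B^k)$. Identify each with its vector of digits in base $B$, viewed in $\mathbb Z_Q^k$. Since $Q=2B$, adding two such vectors never wraps around. A given target is represented by at most $2^k$ vectors with entries in $[0,2B-2]$, one for each pattern of carries. For each $j$ it therefore suffices to evaluate
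$$h_j(v)=\sum_{i\in I}\mathbf 1_{A_i}(v-e_{ij})$$
at no more than $2^{k+1}L$ prescribed points of $\mathbb Z_Q^k$.

We have $\hat h_j=\sum_{i\in I}\chi_{e_{ij}}\hat{\mathbf 1}_{A_i}$. By Lemma 3, $h_j$ differs from $h_j'+h_j''$ by at most $gL\Omega^{-2}<1/4$ at every point, where
$$h'_j=\sum_{i\in I}\sum_l\alpha_l(e_{ij})\,\mathcal F^{-1}\big(M_l\hat{\mathbf 1}_{A_i}\big),\qquad h''_j=\mathcal F^{-1}\Big(\sum_{i\in I}r_{e_{ij}}\hat{\mathbf 1}_{A_i}\Big),$$
and $\mathcal F^{-1}$ is the inverse transform. Finding the $\alpha_l(e_{ij})$ and the $r_{e_{ij}}$ costs $\tilde O(g\Omega^{1-\varphi})$ for each $j$.

*The first part.* The functions $\mathcal F^{-1}(M_l\hat{\mathbf 1}_{A_i})$ do not depend on $j$. Fast Fourier transforms give all of them, and the $\hat{\mathbf 1}_{A_i}$, in time $\tilde O(R^{1/80}\Omega)$, which is $\tilde O(n\Omega R^{-\gamma})$.

The values $h'_j(v)$ form an $n\times\Omega$ matrix product with inner dimension at most $g\Omega^\varepsilon\le R^{1/80}$. Cut it into $O(n\Omega/R^2)$ squares of side $R$ and apply Lemma 2(a). The cost per index $j$ is $\tilde O(2^kL\Omega^\eta+\Omega R^{-\gamma})$.

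*The second part.* The transform of $h''_j$ has at most $2g\Omega^{1-\varphi}$ nonzero values. By Lemma 4, the cost per index $j$ is $\tilde O(g\Omega^{1-\varphi+\eta}+2^kL\Omega^\eta+\Omega/4^k)$. The last term is paid once for the whole batch.

*Total.* By (4) and the choice of constants,
$$2^kL\Omega^\eta\le L^{1+\varphi/20}\le gL^{1-\varphi/20},\qquad\Omega^{1-\varphi+\eta}\le L^{1-\varphi/2},\qquad\Omega R^{-\gamma}=O(gL^{1+4\delta_1-\gamma/C}).$$
Every cost above is thus $\tilde O(gL^{1-\delta_1})$ per index $j$, as required.

*Precision.* The transforms consist of $O(\log n)$ layers of fixed matrices or of factors of modulus one. The Taylor coefficients are dominated by $\exp(O(b))$. The other operations are a bounded number of layers of products and of sums of polynomial length. Magnitudes and rounding errors are therefore amplified by at most $n^{O(1)}$.

All constants can be computed to $O(\log n)$ bits in time $\tilde O(1)$. Fixed-point arithmetic with $O(\log n)$ bits thus keeps the additional error below $1/4$, with Lemma 2 applied to the scaled real and imaginary parts. Rounding recovers the integers $h_j(v)$ exactly. □

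## 4. THE LABELLING ALGORITHM

Theorem 2 extends labels that are already permanent. We still have to solve (1) within a short interval, where the labels depend on one another.

In Sections 4.1 to 4.3 the horizon is $T\le n^{\varepsilon_0}$, where $\varepsilon_0$ is given by Theorem 1 for $\eta=1/1260$. Put $K=\lfloor T^{1/35}\rfloor$. We assume that $K$ exceeds a sufficiently large multiple of $\log n$. Otherwise $T$ is polylogarithmic, and treating all transitions directly costs $\tilde O(n^2)$.

### 4.1 Guides and light transitions

We first study an auxiliary problem. The states are coloured, and only transitions whose ends have the same colour are *admissible*. Transitions have integer weights of the form
$$w(u,v)=\alpha c_{ij}+Y(u)-Y(v)\ge0,$$
where $\alpha$ is a positive integer. The initial labels are integers in $[0,\Delta]$, with $\Delta\ge1$. Let $\lambda\le\Delta$ be the solution of (1) for these data.

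A pass can use the weights $w$, by absorbing $Y$ into the values. It can also use a finer colouring, or run backwards in time.

Divide time into aligned *periods* of length $K^3$, *blocks* of length $K^8$ and *stages* of length $K^{17}$. Let $\Gamma$ consist of the admissible transitions that stay in one block and have weight less than $\Delta K^8/T$. A path of $\Gamma$ has fewer than $K^8$ transitions, and so weighs less than $\Delta K^{16}/T$.

**Definition 3.** A *guide* is a selected path of $\Gamma$. In each period that it meets, let $s$ and $z$ be its first and last states. We call $z$ a *pivot*. The guide *covers* every state that lies on a path of $\Gamma$ from $s$ to $z$.

**Theorem 3.** *In expected time $\tilde O(n^2T^{1+\eta}/K)$ one can construct*

1. *at most $12K^3$ guides in each block;*
2. *a function $\psi$ on the states, with values in $\{0,\dots,K^6-1\}$, which does not increase along $\Gamma$;*
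3. *the list of the **light** transitions, namely those $u\to v$ of $\Gamma$ with $v$ uncovered and $\psi(u)=\psi(v)$.*

*The expected number of light transitions is $\tilde O(n^2T/K)$.*

**Proof.** We work in rounds, on all unfinished blocks at once. In each round, mark the uncovered states afresh, independently with probability $K/n$. Let $\psi(u)$ be the largest number of marked states other than $u$ on a path of $\Gamma$ starting at $u$. This function does not increase along $\Gamma$.

If $\psi<K^6$ throughout a block, the block is finished and keeps this $\psi$. Otherwise we select a path with at least $K^6$ marked states as a new guide. If a block would receive more than $12K^3$ guides, we restart the construction.

*Number of guides.* Condition on the earlier rounds. For states $s,z$, let $I(s,z)$ be the set of uncovered states on paths of $\Gamma$ from $s$ to $z$. By Chernoff's bound, it contains at most $6K|I(s,z)|/n+K/2$ marked states, except with probability $2^{-K/2}$.

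Suppose this holds for all pairs. A new guide meets at most $K^5$ periods. If it covers $x$ new states, summing over these periods gives
$$K^6\le6Kx/n+K^6/2.$$
Hence $x\ge nK^5/12$. A block has at most $nK^8$ states, so it receives at most $12K^3$ guides.

*Number of light transitions.* Fix a state $u$ and an integer $a$. Reveal the marks in order of decreasing time. The value $\psi(v)$ is then known before the mark of $v$.

Consider the uncovered $\Gamma$-successors $v$ of $u$ with $\psi(v)=a$. The probability that there are at least $x$ of them and that the first $x$ are all unmarked is at most $(1-K/n)^x$. If one of them is marked, then $\psi(u)>a$. Taking all values of $a$ into account, $u$ has $O((n/K)\log n)$ light transitions, except with an arbitrarily small inverse polynomial probability.

By a union bound, both conclusions hold in all rounds with probability at least $1-1/n$. The expected number of restarts is therefore $O(1)$, and the expected number of light transitions is $\tilde O(n^2T/K)$.

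*Running time.* A pass with value 0 on a set of states, infinite values elsewhere, and colours refined by blocks, finds the $\Gamma$-neighbours of the set. So $K^8$ passes give reachability in $\Gamma$, in either direction.

The set $\{\psi\ge a+1\}$ consists of the states with a nonempty path to a marked state of $\{\psi\ge a\}$. Thus $K^{14}$ passes determine $\min(\psi,K^6)$, and the stored minimizers give the new guides. Two more searches, with colours refined by periods, give the covered states.

All rounds together use $O(K^{17})=O(T/K)$ passes. Finally, Theorem 1(a) lists the light transitions. For this we refine the colours by block and by $\psi$, and give covered states an unused head colour. □

### 4.2 Buckets of reduced cost

For each pivot $z$ and each state $v$ of its stage, add *jumps* $v\to z$ and $z\to v$. Their weights are the corresponding admissible distances, where these are finite.

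A stage has at most $12K^{17}$ pivots. Each needs $2K^{17}$ passes, and all stages are handled together. The jumps therefore cost $O(K^{34})=O(T/K)$ passes. There are $O(nTK^{17})=O(n^2)$ of them.

Put $\theta=K\Delta/T$, and form a network with two kinds of arcs.

- The *fast* arcs are the light transitions and the jumps, with their own weights.
- The *slow* arcs are all the admissible transitions, with weights $w+\theta$.

Let $\hat\lambda$ be the solution of (1) in this network, with the same initial labels.

**Theorem 4.** *We have $\lambda\le\hat\lambda\le\lambda+31\Delta/K$. The labels $\hat\lambda$ can be computed in expected time $\tilde O(n^2T^{1+\eta}/K)$.*

**Proof.** Every new arc weighs at least the admissible distance between its ends, so $\lambda\le\hat\lambda$.

Take a path $\Pi$ attaining $\lambda(v)$. Its weight is at most $\Delta$. At most $T/K^8$ of its transitions change block, and at most $T/K^8$ weigh $\Delta K^8/T$ or more. Removing these leaves at most $3T/K^8$ paths of $\Gamma$. On each of them, $\psi$ decreases fewer than $K^6$ times.

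Suppose that, in some stage, $\Pi$ visits $u$ and then $u'$, where these states lie in different periods and are covered by the same guide. In $\Gamma$ we can go from $u$ to the guide's pivot $z$ in the period of $u$. We can then follow the guide to its first state in the period of $u'$, and continue to $u'$. This detour weighs less than $\Delta K^{16}/T$.

The whole part of $\Pi$ in that stage can therefore be replaced by two jumps through $z$, with an increase of at most $\Delta K^{16}/T$. Do this once in every such stage. There are at most $2T/K^{17}$ stages, so the total increase is at most $2\Delta/K$.

In the remaining stages, each guide covers states of $\Pi$ in at most one period. Each of their blocks thus contains at most $12K^3\cdot K^3$ covered states of $\Pi$.

A remaining transition that is not light lies outside $\Gamma$, or decreases $\psi$, or enters a covered state. The number of these is at most
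$$\frac{2T}{K^8}+\frac{3T}{K^8}K^6+\frac{2T}{K^8}\,12K^6\le\frac{29T}{K^2}.$$
Using slow arcs for them adds at most $29\Delta/K$. This proves the upper bound.

To compute $\hat\lambda$, treat the buckets $[k\theta,(k+1)\theta)$ in increasing order. Within a bucket, run Dijkstra's algorithm on the fast arcs until no tentative label remains in the bucket. Then extend all permanent labels along the slow arcs by one pass. Multiplying all weights and labels by $T$ keeps them integral.

On a shortest path to a state of bucket $k$, every slow arc leaves a state of an earlier bucket. It has therefore been treated before bucket $k$ begins, and correctness follows by induction. Each fast arc is scanned once. There are at most $T/K+1$ buckets, and hence as many passes. □

### 4.3 From approximate to exact labels

**Theorem 5.** *If the horizon is $T\le n^{\varepsilon_0}$, problem (1) can be solved exactly in expected time $\tilde O(n^2T^{35/36})$.*

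**Proof.** We maintain an integer potential $y\le o$ whose reduced costs $w(u,v)=c_{ij}+y(u)-y(v)$ are nonnegative. Initially $y(i,t)=\min o-Wt$. Write $\operatorname{dist}$ for distance with respect to $w$. The error $e=f-y$ satisfies
$$e(v)=\min_u\{o(u)-y(u)+\operatorname{dist}(u,v)\}\ge0.$$
Fix a positive integer $J=O(\log n)$ with $2^J>J\max(o-y)$. We show how to increase $y$ so as to halve $e$.

Call an integer function $\Phi$ *$(\alpha,\beta)$-smooth* if $Je\le\Phi\le J(o-y)$ and
$$\Phi(v)\le\Phi(u)+\alpha\operatorname{dist}(u,v)+\beta\qquad\text{for all }u,v.$$
The function $J(o-y)$ is $(J,\beta)$-smooth for an integer $\beta<2^J$.

Suppose $\Phi$ is $(\alpha,\beta)$-smooth with $\alpha<2J$ and $\beta\ge1$. Define
$$\Phi^*(v)=\min_u\{\Phi(u)+(\alpha+1)\operatorname{dist}(u,v)\}.$$
Then $\Phi^*\le\Phi$. Also $\Phi^*\ge Je$, because $\alpha\ge J$ and $e(v)\le e(u)+\operatorname{dist}(u,v)$. So $\Phi^*$ is $(\alpha+1,0)$-smooth.

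Let $u$ attain the minimum for $v$, and let $x$ lie on a shortest path from $u$ to $v$. From $\Phi^*(v)\le\Phi(v)$ and smoothness, $\operatorname{dist}(u,v)\le\beta$. The minimality of $u$ and smoothness then give
$$\Phi(u)\le\Phi(x)\le\Phi(u)+2J\beta.\tag{6}$$

Put $\Delta=4J\beta$. Consider two partitions of the integers into intervals of length $\Delta$, offset from each other by $\Delta/2$. For each partition, do the following.

1. Colour each state by the interval containing its value of $\Phi$.
2. Take as its initial label that value minus the left end of the interval.
3. Apply Theorem 4 with weights $(\alpha+1)w$, round down, and add back the left end.

Both results are at least $\Phi^*(v)$. By (6), the shortest path from $u$ to $v$ is admissible for one of the partitions. For that partition the result is at most $\Phi^*(v)+31\Delta/K$. This is at most $\Phi^*(v)+\beta/2$, since we may assume $K\ge248J$.

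The minimum of $\Phi$ and the two results thus lies between $\Phi^*$ and $\Phi^*+\lfloor\beta/2\rfloor$. It is therefore $(\alpha+1,\lfloor\beta/2\rfloor)$-smooth.

After at most $J$ such steps we have a $(2J,0)$-smooth function $\Phi$. Replace $y$ by $y+\lceil\Phi/(2J)\rceil$. The reduced costs remain nonnegative, because they are integers and $\Phi(v)\le\Phi(u)+2Jw(u,v)$. The inequality $y\le o$ is preserved, and $e$ is at least halved.

After $J$ halvings, $y=f$. We have used Theorem 4 $O(\log^2n)$ times, and $T^{1+\eta}/K=O(T^{35/36})$. □

### 4.4 The complete algorithm

Let $L$ be the least power of two with $L\ge D/n$, and put $\nu=\lceil\sqrt n\rceil$. Let $T$ be the largest power of two not exceeding $\min(L,\nu^{\varepsilon_0})$.

**Step 1. Initialization.** Give each state its initial label. Divide time into *epochs* of length $L$. A *piece* is the nonempty set of states of one node in one epoch. There are at most $D/L+2n\le3n$ pieces. Epochs without pieces are ignored.

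**Step 2. Grouping.** An epoch with at least $\nu$ pieces is *large*, and forms a group by itself. Cut each run of the other epochs greedily into groups of between $\nu$ and $2\nu$ pieces; the last group of a run may be smaller. Divide each group into as few *packets* of at most $\nu$ pieces as possible. There are $O(n/\nu)$ groups and $O(n/\nu)$ packets.

Perform Steps 3 and 4 for each group, in chronological order.

**Step 3. Transitions entering the group.** The transitions between two given pieces share one shift and one cost. For each packet of an earlier group and each packet of the current group, extend the labels by Theorem 2.

**Step 4. Transitions inside the group.** If the group is not a large epoch, treat its states directly in chronological order. Otherwise apply the following procedure to the epoch.

- If the interval has length $T$, apply Theorem 5 with the current labels as initial labels.
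- If it is longer, solve its first half, extend the resulting labels to the second half by Theorem 2, and solve the second half.

Durations are positive. By induction, every transition entering an interval from an earlier time has been treated with a permanent label before that interval is solved. The algorithm therefore computes $f$. The random choices affect only its running time.

## 5. THE COMPLEXITY OF THE ALGORITHM

**Proof of the Main Theorem.** Put $C'=2C+1$. For large $n$ we have $L\le\nu^{C'}$, and hence $T\ge\frac12L^{\varepsilon_0/C'}$. Take $\delta_1$ from Theorem 2 for $C'$, and put
$$\delta_2=\min(\delta_1,1/36),\qquad\delta=\delta_2\,\varepsilon_0/C'.$$
Packets are padded to size $\nu$, so every call of Theorem 2 or 5 involves at least $\nu$ nodes. All numbers are thus polynomial in the size of the call.

Steps 1 and 2 cost $\tilde O(n^2+D)$, and $D\le nL\le n^2L^{1-\delta}$.

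Step 3 makes $O(n^2/\nu^2)$ calls of expected cost $\tilde O(\nu^2L^{1-\delta_1})$. The total is $\tilde O(n^2L^{1-\delta_1})$.

In Step 4, each group treated directly costs $\tilde O(\nu^2L)$. These groups cost $\tilde O(n\nu L)=\tilde O(n^2L^{1-1/C'})$ in all.

Consider a large epoch with $n_e$ pieces. Its intervals of length $T$ cost $\tilde O(n_e^2L/T^{1/36})$ together. At a level of the recursion where the halves have length $L'\ge T$, the calls of Theorem 2 cost $\tilde O(n_e^2L/L'^{\,\delta_1})$. The epoch therefore costs $\tilde O(n_e^2L/T^{\delta_2})$. Since $n_e\le n$ and $\sum_en_e\le3n$, the large epochs cost $\tilde O(n^2L^{1-\delta})$ in all.

To recover a path, go backwards from $(q,b_q)$ along transitions with $f(v)=f(u)+c_{ij}$, until $f(v)=o(v)$. At each state, search the pieces of the current epoch first. These searches cost $O(\sum_en_eL)=O(D)$. A search among all nodes is needed only when the path changes epoch, which happens at most $3n$ times. Recovery thus costs $O(D+n^2)$.

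Finally $L<2D/n$, so the total expected time is $\tilde O(n^2(D/n)^{1-\delta})$. □

**Table 1: Worst-case bounds for the SPPTW**

| Implementation | Time | Type |
|---|---|---|
| Linear lists [6] | $O(D^2)$ | deterministic |
| Table [6] | $O(nD)$ | deterministic |
| Table and heap [6] | $O(md\log nd)$ | deterministic |
| This article | $\tilde O\big(nD/(D/n)^{\delta}\big)$ | expected time; integer data bounded by $n^C$ |

When $m=\Theta(n^2)$, each of the first three bounds is at least of order $nD$. If moreover $D\ge n^{1+a}$ for a fixed $a>0$, the new bound is smaller by a factor of at least $n^{a\delta-o(1)}$.

## 6. CONCLUSION

For polynomially bounded integer data, the $O(nD)$ bound for the SPPTW can be divided by a power of the mean window width, up to logarithmic factors. No further assumption is needed on the positive durations, the positions of the windows or the signs of the costs.

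The result is asymptotic. The exponent $\delta$ is very small and the constants are very large, so no practical gain is claimed. The method does not improve the $O(md\log nd)$ bound on sparse networks. We leave open whether that bound can be lowered by a polynomial factor, and whether the randomization can be removed.
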